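# The Round Complexity of Private Spatial Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A private spatial decomposition may be fixed in advance, like a quadtree, or shaped by earlier noisy measurements, like a kd-tree. We determine how much each round of data dependence is worth for range queries of arbitrary orientation. The task is to count the points of a dataset in $[0,1]^d$ that lie in each halfspace, or in each polytope with a fixed number of facets. The allowed error is a fixed fraction $\alpha<1/2$ of the dataset size, and points within $1/N$ of the boundary may be counted either way.

We consider mechanisms that query the same dataset in $r$ rounds. A round may take any number of linear measurements with Laplace or Gaussian noise, within a total budget $\varepsilon\le1$ per location. It may also choose splits along arbitrary orderings by the exponential mechanism, with a bounded number of splits per location. For fixed $d\ge2$ and $r\ge 1$, we prove that
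$$N^{\frac{d-1}{2r}\pm o(1)}/\varepsilon$$
records are necessary and sufficient. Thus the quadtree has the best exponent of any one-round mechanism in this class, whatever the post-processing, and every further round strictly improves the exponent. The main tool for the lower bound is a way to express the influence of one record through an experiment with one round fewer.

## 1 Introduction

Suppose that a data owner publishes a private summary of a set of locations. Its users want to know how many people live in a polygonal district, in a corridor along a proposed road, or on one side of a line. The usual approach divides space into cells and reports a noisy count for each. The first design decision is whether the cells should depend on the data.

Cormode, Procopiuc, Srivastava, Shen and Yu [3] organized the subject around this decision. They studied data-independent quadtrees, kd-trees split at private medians, and hybrid trees with a few data-dependent levels. For a planar quadtree with leaves of side $1/N$, they showed that a geometric allocation of the privacy budget gives noise $O(\sqrt N/\varepsilon)$ per query. They compared the three designs by experiment. This leaves a mathematical question: what is the best that can be done with a given amount of data dependence?

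For axis-parallel rectangles, fixed measurements already give polylogarithmic error [21]. We show that the answer is very different when the sides of a query can have any orientation.

We measure data dependence in *rounds*. In each round, a mechanism chooses noisy sums and private splits using the answers it has seen so far. Fix the dimension $d\ge2$, the number of rounds $r$, the number of splits per location, and a relative error $\alpha<1/2$. For $\varepsilon\le 1$, we prove that the smallest dataset size at which halfspace or polytope counts can be released with boundary tolerance $1/N$ is $N^{(d-1)/(2r)\pm o(1)}/\varepsilon$ (Theorems 3 and 10). In the plane, one round needs about $N^{1/2}/\varepsilon$ records, two rounds $N^{1/4}/\varepsilon$, and three rounds $N^{1/6}/\varepsilon$. The upper bound uses only Laplace noise, so neither Gaussian noise nor private medians improve the exponent.

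The proof has two parts.

- **Refining a summary.** One round improves the tolerance of a summary by a factor of order $M$, in all directions at once. The noise is comparable to that of a quadtree with $M$ leaves per side. The construction is a hybrid tree with constantly many convex cells on top and an affine quadtree in each.

- **Removing a round.** All rounds measure the same records, and these records are dependent once their noisy sums are known. So we cannot analyze each round as a fresh sample. Instead, we express the effect of one record on an $r$-round mechanism by a test function that is computed in $r-1$ rounds. We iterate this against data concentrated near a random hyperplane.

The lower bound concerns this class of mechanisms, not differential privacy in general. The exponential mechanism over whole synthetic datasets needs only $O(\log N/\varepsilon)$ records [1]. Our bounds are asymptotic, their constants grow quickly with $r$, and we do not analyze running time.

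**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the upper bound. Section 5 shows how to remove a round, and Section 6 derives the lower bound. Section 7 treats exact counts on a grid and a growing number of rounds.

## 2 Related Work

Many private spatial summaries choose later measurements from earlier ones. Besides the trees of [3], examples include cell-based kd-trees [22] and adaptive grids [20]. Wavelet methods [21] and the matrix mechanism [15] fix their measurements in advance. All of these fit our model, with the exceptions noted in Section 3.3. PrivTree [24] does not, since its threshold tests are not charged by adding budgets along a path.

Muthukrishnan and Nikolov [18] used discrepancy to determine the average error of private halfspace counting in terms of the universe size. Their lower bound applies to all mechanisms, but uses datasets comparable in size to the universe. It does not separate data-dependent from data-independent methods. Boundary tolerance is standard in range searching [6], and related relaxations were used for privacy in [1, 12].

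The closest lower bounds concern a single round. Edmonds, Nikolov and Ullman [10] use factorization norms to characterize non-interactive local query release, and to bound central mechanisms that add fixed noise directly to the answers. Daniely and Feldman [5] and Dagan and Feldman [4] prove that non-interactive local learning of halfspaces is hard in high dimension. Hatami, Hosseini and Lovett [11] show by Fourier analysis that matrices of constant sign rank can have polynomially small discrepancy, a single-scale relative of our Lemma 8. Joseph, Mao and Roth [13] separate numbers of rounds in the local model. In that model, independent records remain independent given the transcript, which fails for noisy sums.

We borrow several ideas. Replacing records one at a time follows the hybrid arguments of Cheu and Ullman [2]. Dividing noise into shares is familiar from distributed privacy [8]. Moment matching is standard in statistical query lower bounds [4, 7]. The Fourier calculation in Lemma 8 is the classical smoothing estimate for the Radon transform [19]. The upper bound uses the geometric budget of [3] and the partition of Yao and Yao [23].

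## 3 Preliminaries

### 3.1 Differential Privacy

A dataset $D$ is a finite multiset in $[0,1]^d$, where $d\ge2$. Throughout, $m=d-1$. We write $D+x$ for $D$ with the point $x$ added, $D(Q)$ for the number of points in $Q$, and $q(D)=\sum_{x\in D}q(x)$.

A mechanism is $\varepsilon$-differentially private if adding or removing a point changes the probability of any event by a factor of at most $e^\varepsilon$ [9]. Suppose that we release adaptively chosen values $q_a(D)+\mathrm{Lap}(1)$, and that $\sum_a|q_a(x)|\le\varepsilon$ for every $x$ on every run. Multiplying the density ratios shows that the release is $\varepsilon$-differentially private.

Logarithms are natural and all maps are assumed measurable. We write $\|\mu\|$ for the total variation norm of a signed measure, and $\langle\mu,h\rangle=\int h\,d\mu$.

### 3.2 Range Summaries

A *$k$-polytope* is a set $Q=\{x:\langle a_i,x\rangle\le b_i,\ i=1,\dots,k\}$, given with unit normals $a_i$. Constraints may repeat, so halfspaces are included. Let $Q^{s}$ be the polytope obtained by adding $s$ to every $b_i$.

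**Definition 1.** A *$(k,\delta,E)$-summary* of $D$ is a function $\hat D$ such that, for every $k$-polytope $Q$,
$$D(Q^{-\delta})-E\ \le\ \hat D(Q)\ \le\ D(Q^{\delta})+E.$$
Given $k$, $\alpha$ and an integer $N\ge2$, a mechanism is *accurate for $n$* if, on every dataset with at most $n$ points, it outputs a $(k,1/N,\alpha n)$-summary with probability at least $2/3$. Here $n\ge1$ is a public integer.

### 3.3 Building Decompositions in Rounds

We allow three kinds of measurement, each using fresh randomness.

- A *Laplace sum* returns $q(D)+\mathrm{Lap}(1)$, for any real function $q$.
- A *Gaussian sum* returns $q(D)+\mathcal N(0,1)$, for any real function $q$.
- A *split* is given by a region $S$, a key function $S\to\mathbb R$, a probability measure $b$ on $\mathbb R$, and scores $u_t(\cdot,\cdot)$ with $u_t(0,0)=0$. It returns $t$ with density proportional to $\exp(u_t(n_t,n'_t))$ with respect to $b$. Here $n_t$ and $n'_t$ count the data points in $S$ with key at most $t$ and greater than $t$, respectively.

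A split is the exponential mechanism [17] along one ordering. Private medians and quantiles are special cases.

**Definition 2.** An *$(r,\varepsilon,J)$-scheme* runs for $r$ rounds. In each round it chooses finitely many measurements of $D$, as a function of its own coins and the answers from earlier rounds. On every possible run and for every location $x$:

1. the Laplace sums satisfy $\sum|q(x)|\le\varepsilon$;
2. the Gaussian sums satisfy $\sum q(x)^2\le\varepsilon^2$;
3. $x$ lies in the regions of at most $J$ splits, and every score changes by at most $\varepsilon$ when one argument changes by one.

The output is an arbitrary function of the coins and the answers.

A count of a cell $v$ with budget $\varepsilon_i$ is the Laplace sum with $q=\varepsilon_i\mathbf 1_v$. So a quadtree takes one round and a cell-based kd-tree takes two. A tree with $\ell$ levels of binary splits, chosen by the exponential mechanism or by noisy means, takes $\ell+1$ rounds with $J\le\ell$. This includes hybrid trees and, using position on the curve as the key, Hilbert R-trees. Least-squares estimation and pruning are post-processing. The smooth-sensitivity and sampling variants in [3] are not covered.

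## 4 Refining a Summary

In this section we prove the upper bound. We first record the error of one quadtree, then show where to place quadtrees given a coarse summary.

### 4.1 Affine Quadtrees

Let $\Pi$ be a parallelepiped, and let $\psi:[0,1]^d\to[0,1]$ vanish outside $\Pi$. Recursively halve $\Pi$ along all $d$ edge directions until there are $M=2^h\ge2$ leaves per side. Assign boundary points consistently to one child. Leaves have level $0$.

Following [3], put $\varepsilon_i=\varepsilon(1-2^{-m/3})2^{-im/3}$. For each node $v$ at level $i$, take the Laplace sum with $q=\varepsilon_i\psi\mathbf 1_v$ and divide the answer by $\varepsilon_i$. This uses budget at most $\varepsilon\psi(x)$ at $x$. The *estimate* of a polytope is the sum of these values over the maximal nodes whose closures it contains.

**Lemma 1.** *For $\beta>0$, with probability at least $1-\beta$, the noise in the estimate of every $k$-polytope is at most $CM^{m/2}\sqrt{\log M}/\varepsilon$, where $C=C(d,k,\beta)$.*

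*Proof.* A node used in an estimate is either the root or the child of a node that meets a bounding hyperplane. Thus $O(2^{(h-i)m})$ nodes are used at level $i$. The variance is
$$O\Big(\varepsilon^{-2}\sum_i2^{(h-i)m}2^{2im/3}\Big)=O(M^m/\varepsilon^2),$$
and the largest Laplace scale is $O(M^{m/3}/\varepsilon)$. The nodes used are determined by which leaf vertices lie in the polytope, so there are $M^{O(1)}$ different sums. Bernstein's inequality and a union bound give noise $O(M^{m/2}\sqrt{\log M}+M^{m/3}\log M)/\varepsilon$. ∎

### 4.2 Choosing the Cells

**Refinement example.** Suppose that a planar dataset is known to lie in a strip of width $\delta$. An affine quadtree on the strip has leaves of width $\delta/M$ across it, and so sharpens queries that run along the strip. A query that cuts across the strip does not gain in the same way. We therefore need cells such that, for every line, almost every cell is either away from the line or inside a thin strip around it. ∎

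We use two classical facts.

- *Yao–Yao partition* [23, 14]. For every nonzero finite measure on $\mathbb R^d$ with a density, there is a partition of $\mathbb R^d$ into $2^d$ translated simplicial cones of equal measure, such that every hyperplane misses the interior of at least one.
- By John's ellipsoid theorem, every convex body lies in a parallelepiped whose width in each direction is at most $d^{3/2}$ times that of the body.

**Lemma 2.** *For all $k\ge1$ and $0<\beta<1$, there are $k'$, $0<\beta'\le\beta$ and $C$, depending only on $d,k,\beta$, with the following property. Let $M\ge2$ be a power of two, let $|D|\le n$, and let $n\ge CM^{m/2}\sqrt{\log M}/\varepsilon$. Given a $(k',\delta,\beta'n)$-summary of $D$ with $\delta>0$, one round of Laplace sums with budget $\varepsilon$ produces a $(k,C\delta/M,\beta n)$-summary with probability at least $1-\beta$.*

*Proof.* Choose $j$ with $(1-2^{-d})^j\le\beta/(8k)$. Put $t=2^{dj}$, $k'=dj$ and $\beta'=\min\{\beta,1/(4t)\}$.

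Pick any dataset $D'$ of at most $n$ points for which the given summary is valid. One exists, namely $D$, and the choice uses only the summary. For every $k'$-polytope $A$,
$$D(A)\le\hat D(A^\delta)+\beta'n\le D'(A^{2\delta})+n/(2t).\tag{1}$$
Let $U$ be uniform on the ball of radius $R$ about the origin. Take $R$ to be a large enough constant multiple of $\delta$ that every slab of width $2\delta$ contains $U$ with probability at most $1/(2k't)$. Let $\mu$ be the convolution of $D'$ with the law of $U$.

Apply the Yao–Yao partition recursively to $\mu$ for $j$ levels. (If $D'$ is empty, partition any measure with a density.) This gives $t$ cells, each a $k'$-polytope of $\mu$-measure at most $n/t$. Every hyperplane meets the interiors of at most $(2^d-1)^j\le\beta t/(8k)$ cells.

For each cell $A$ put $\psi_A(x)=\Pr[x+U\in A]$. These weights sum to one. The set $A^{2\delta}\setminus A$ lies in $k'$ slabs of width $2\delta$. Applying (1) to $A-U$ and averaging therefore gives
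$$\psi_A(D)\le\mu(A^{2\delta})+n/(2t)\le2n/t.\tag{2}$$

Take the part of $A$ within distance $R$ of the cube, and let $A^+$ be its closed $R$-neighborhood. Discard $A$ if this is empty. Otherwise $A^+$ is a convex body, and $\psi_A$ vanishes at all points of the cube outside it. Enclose $A^+$ in a parallelepiped by John's theorem, and build the affine quadtree with weight $\psi_A$ there. The total budget at any location is at most $\varepsilon$.

Now let $Q$ have constraints $f_i(x)=\langle a_i,x\rangle-b_i\le0$. Ignore the cells whose interiors meet one of the $2k$ hyperplanes $f_i=\pm2R$. By (2), their total weight is at most $\beta n/2$. For every other cell $A$ and every $i$, one of the following holds.

- (a) $f_i\ge2R$ on $A$. Then $A^+$ misses $Q$.
- (b) $f_i\le-2R$ on $A$. Then constraint $i$ holds throughout $A^+$.
- (c) $|f_i|\le2R$ on $A$. Then $A^+$ has width at most $6R$ in direction $a_i$, so each leaf has width at most $\delta'=6d^{3/2}R/M$ in that direction.

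If (a) holds for some $i$, the cell contributes zero. Otherwise it contributes its quadtree's estimate of the intersection of the constraints of type (c).

Without noise, these cells count only points of $Q$, and they count all their weight on $Q^{-\delta'}$. The total is thus between $D(Q^{-\delta'})-\beta n/2$ and $D(Q)$. Apply Lemma 1 to each cell with failure probability $\beta/t$. For large enough $C$, the total noise is at most $\beta n/2$ for all $Q$. ∎

**Theorem 3.** *Fix $d\ge2$, $r,k\ge1$ and $\alpha>0$. There is a constant $C$ such that, whenever*
$$n\ge C\,N^{\frac{d-1}{2r}}\sqrt{\log N}/\varepsilon,$$
*some $(r,\varepsilon,0)$-scheme is accurate for $n$. It uses only Laplace sums and is $\varepsilon$-differentially private.*

*Proof.* Set $(k_r,\beta_r)=(k,\min\{\alpha,1/(3r)\})$. Let $(k_{i-1},\beta_{i-1})$ be the pair $(k',\beta')$ that Lemma 2 assigns to $(k_i,\beta_i)$. Give each round budget $\varepsilon/r$.

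The first round builds an ordinary quadtree on the cube. By Lemma 1, it gives a $(k_1,\sqrt d/M,\beta_1n)$-summary with probability at least $1-\beta_1$. Each later round applies Lemma 2, and the scheme halts if no suitable $D'$ exists. With probability at least $1-\sum_i\beta_i\ge2/3$, the final tolerance is $O(M^{-r})$. A power of two $M=\Theta(N^{1/r})$ makes it at most $1/N$. The budget holds on every run. ∎

## 5 Removing a Round

We turn to the lower bound. In this section and the next, each data point is rounded to a nearest point of the grid $X_N=\{0,1/N,\dots,1\}^d$ before the scheme sees it. In this section $\varepsilon\le1$, and $p\ge2$ is a parameter.

**Gaussian example.** Write the noise of a Gaussian sum as $\xi+\xi'$, with independent Gaussian parts and $\xi\sim\mathcal N(0,s)$. Adding a point $x$ has the same effect on the answer as shifting $\xi$ by $q(x)$. That in turn is the same as leaving $x$ out and weighting each outcome by
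$$\exp\big((\xi q(x)-q(x)^2/2)/s\big).$$
Two features matter. The weight can be computed without seeing the answer. Also, the remaining noise $\xi'$ can be divided again to account for another point. ∎

The next definition captures both features.

**Definition 3.** A *peeling* of a measurement consists of randomized maps $\mathcal M_0,\dots,\mathcal M_r$ and real functions $h_1,\dots,h_r$. On a dataset $D$, the map $\mathcal M_j$ outputs *seeds* $\omega_0,\dots,\omega_j$ and an answer $z$. We require:

- (P1) The answer of $\mathcal M_0(D)$ has the law of the measurement. For every $j$, the joint law of the seeds of $\mathcal M_j(D)$ does not depend on $D$.
- (P2) For all $j\ge1$, $D$, $x$ and bounded $\phi=\phi(\omega_0,\dots,\omega_{j-1},z)$,
$$\mathbb E_{\mathcal M_{j-1}(D+x)}[\phi]=\mathbb E_{\mathcal M_j(D)}\big[h_j(\omega_0,\dots,\omega_j;x)\,\phi\big].$$

The *cost at $x$* is $\max_j\mathbb E_{\mathcal M_j}|h_j(\cdot\,;x)|^p$.

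The functions $h_j$ may be negative. Taking $\phi=1$ shows that they have mean one.

### 5.1 Noisy Sums

The Laplace density has a corner at zero, so it has no Gaussian summand. We represent the corner by an oscillating factor of random frequency, and then divide both the Gaussian part and the phase of this factor.

**Lemma 4.** *A Gaussian sum has a peeling of cost at most $\exp(rp^2q(x)^2)$. A Laplace sum with $|q|\le1$ has a peeling of cost at most $\exp(C|q(x)|)$, where $C=C(r,p)$.*

*Proof.* Write $q=q(x)$. For a Gaussian sum, put $s=1/(2r)$. Let $\mathcal M_j$ have independent seeds $\xi_1,\dots,\xi_j\sim\mathcal N(0,s)$ and noise $\xi_1+\dots+\xi_j+\mathcal N(0,1-js)$. Let $h_j$ be the weight from the example, applied to $\xi_j$. Its $p$th moment is $\exp(p(p-1)q^2/(2s))$, as required.

For a Laplace sum, let $g_v$ be the density of $\mathcal N(0,v)$. Comparing characteristic functions shows that
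$$\tfrac12e^{-|z|}=\int_0^\infty g_v(z)\,\tfrac12e^{-v/2}\,dv.$$
Put $v_0=(5^{-r}/12)^2$. For $v<v_0$ and $V\in[1,2]$,
$$g_v(z)=g_V(z)\sqrt{V/v}\;\mathbb E\cos(tz),\qquad t\sim\mathcal N(0,1/v-1/V).$$
Substitute this for all $v<v_0$, averaging over $V\in[1,2]$ with density proportional to $e^{-V/2}$. We obtain
$$\tfrac12e^{-|z|}=\int g_V(z)\,(1+c\cos tz)\,d\pi(V,c,t),\tag{3}$$
where the measure $\pi$ is as follows. The variable $V$ has density $\frac12e^{-V/2}$ on $[v_0,\infty)$. If $V\notin[1,2]$, then $c=t=0$. If $V\in[1,2]$, draw $v\in(0,v_0)$ with density proportional to $v^{-1/2}e^{-v/2}$, draw $t$ as above, and set
$$c=\frac{\sqrt V}{e^{-1/2}-e^{-1}}\int_0^{v_0}\tfrac12u^{-1/2}e^{-u/2}\,du\ \le\ 6\sqrt{v_0}=5^{-r}/2.$$
The mass of $\pi$ is at most one, and
$$\int\min\{1,t^2q^2\}\,d\pi\le C\int_0^{v_0}v^{-1/2}\min\{1,q^2/v\}\,dv\le4C|q|.\tag{4}$$

The seeds are $\omega_0=(V,c,t)$ and $\omega_l=(\xi_l,\varphi_l)$ for $l\ge1$. Their *reference measure* is the product of $\pi$, the law $\mathcal N(0,s)$ for each $\xi_l$, and the uniform law on $[0,2\pi]$ for each $\varphi_l$. Here $s=v_0/(2r)$. Define
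$$c_j=c\prod_{l=1}^j(1+4e^{-\mathrm i\varphi_l}),\qquad S_j(z)=g_{V-js}\Big(z-\sum_{l=1}^j\xi_l\Big)\big(1+\operatorname{Re}(c_je^{\mathrm itz})\big).$$
Since $|c_j|\le1/2$, the function $S_j$ is positive and has integral at most $3/2$. Put $h_j=h'h''$, where
$$h'=e^{(\xi_jq-q^2/2)/s},\qquad h''=1+\tfrac12\big(\cos(\varphi_j-tq)-\cos\varphi_j\big).$$
Under the reference law of $\omega_j$, weighting by $h'$ shifts $\xi_j$ by $q$. Moreover $\mathbb Eh''=1$ and $\mathbb E[h''(1+4e^{-\mathrm i\varphi_j})]=e^{-\mathrm itq}$. Hence
$$\mathbb E_{\omega_j}[h_jS_j(z)]=S_{j-1}(z-q).\tag{5}$$

Let $\mathcal M_j$ draw the seeds and a noise value $z$ with joint density $S_j(z)$, relative to the reference measure times Lebesgue measure, and answer $q(D)+z$. This is a probability law, by (3) and by (5) with $q=0$. Property (P1) is immediate, and (5) gives (P2).

It remains to bound the cost. As $h=h_j\ge0$, Taylor's theorem gives
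$$h^p\le1+p(h-1)+p^2(h-1)^2(1+h)^p.$$
The linear term has mean zero. The seeds have density at most $3/2$ relative to the reference measure, so we may bound the last term under that measure. We have
$$|h-1|\le2|h'-1|+\min\{1,|tq|\},\qquad 1+h\le2(1+h').$$
The lognormal variable $h'$ is independent of $t$ under the reference measure. For $|q|\le1$ it satisfies $\mathbb E(1+h')^p=O(1)$ and $\mathbb E(h'-1)^2(1+h')^p=O(q^2)$. With (4), this gives $\mathbb Eh^p\le1+O(|q|)$. ∎

The cost exponent is linear in $|q(x)|$. This is what permits any number of overlapping sums.

### 5.2 Private Splits

A split has no additive noise to divide. We instead bound the higher differences of its density, and use them to perturb that density.

**Lemma 5.** *A split with region $S$ has a peeling of cost $1$ outside $S$ and at most $(C\log^2N)^p$ inside $S$, where $C=C(r)$.*

*Proof.* Number the distinct keys of the grid points in $S$ as $1,\dots,K$ in increasing order, so that $K\le(N+1)^d$. Let $a(x)$ be the number of the key of $x$, with $a(x)=0$ outside $S$.

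Fix an answer $t$, and let $f(D)$ be its density with respect to $b$. Let $E_a$ be the operator that adds a point numbered $a$ to the argument of $f$, so that $E_0$ is the identity $I$. Put $\nabla_a=E_a-E_{a-1}$. These operators commute. We claim that, for some $V=V(r)\ge1$ and all $1\le l\le r$,
$$\sum_{a_1,\dots,a_l=1}^K|\nabla_{a_1}\cdots\nabla_{a_l}f(D)|\le Vf(D).\tag{6}$$

Let $R_t=R_t(a_1,\dots,a_l)\in[e^{-l},e^l]$ be the factor by which adding these $l$ points changes $\exp(u_t)$. It depends on each $a_i$ only through whether that point is outside $S$, has key at most $t$, or has key greater than $t$. Let $t_1,t_2,\dots$ be independent answers of the split on $D$. Expanding a geometric series gives
$$\frac{E_{a_1}\cdots E_{a_l}f(D)}{f(D)}=\frac{R_t}{\mathbb ER_{t_1}}=\sum_{v\ge0}\mathbb E\Big[e^{-l}R_t\prod_{i=1}^v(1-e^{-l}R_{t_i})\Big].$$
For fixed $t_1,\dots,t_v$, the bracket is bounded by $(1-e^{-2l})^v$. It is a step function with at most $v+2$ fixed breakpoints in each coordinate. Its mixed differences therefore have total absolute value at most $2^l(v+2)^l(1-e^{-2l})^v$. Summing over $v$ proves (6).

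Pad $\{1,\dots,K\}$ to length $2^g$, with $G=g+1=O(\log N)$. For each $a$, partition $\{a,\dots,2^g\}$ into a family $\mathcal I_a$ of at most $G$ dyadic intervals. The seed $\omega_0$ is empty. Every other seed $\omega$ gives an independent uniform sign $\omega(Y)$ to each dyadic interval $Y$. With $\tau=2^rVG$, define
$$W_\omega=\frac1\tau\sum_{a=1}^K\Big(\sum_{Y\in\mathcal I_a}\omega(Y)\Big)\nabla_a,\qquad h(\omega;x)=1+\tau\sum_{Y\ni a(x)}\omega(Y).$$
Orthogonality of the signs gives
$$\mathbb E_\omega\big[h(\omega;x)(I+W_\omega)\big]=I+\sum_{1\le a\le a(x)}\nabla_a=E_{a(x)}.\tag{7}$$

Let $\mathcal M_j$ draw independent seeds, and then an answer with density
$$f_j=(I+W_{\omega_1})\cdots(I+W_{\omega_j})f.$$
By (6), $|f_j-f|\le2^r(G/\tau)Vf=f$, so $f_j\ge0$. Every difference integrates to zero over $t$, so $f_j$ integrates to one. Thus (P1) holds, and (7) gives (P2) with $h_j=h(\omega_j;x)$. Finally, $h=1$ outside $S$, and $|h|\le1+\tau G$ inside $S$. ∎

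### 5.3 Whole Schemes

Fix an $(r,\varepsilon,J)$-scheme. Let $\Lambda\ge1$ be such that, on every run and at every $x$, the product of the costs of all measurements is at most $\Lambda^p$. By Lemmas 4 and 5, for fixed $r,p,J$ we may take
$$\Lambda=O(\log^{2J}N).\tag{8}$$

For $0\le i\le r$, run the first $i$ rounds with each measurement replaced by its map $\mathcal M_{r-i}$. The scheme chooses measurements from its coins and the answers, as before. Let $T_i(D)$ be the joint law of the coins, seeds and answers. Then $T_r$ contains a true run of the scheme, while $T_0$ does not depend on the data.

**Lemma 6.** *For $1\le i\le r$, there is a law $T'_{i-1}(D)$, obtained from $T_{i-1}(D)$ by post-processing without access to $D$, and a function $H(\omega,x)$ with the following properties. For all $D$, $x$ and finite signed measures $\Delta$ on the cube,*
$$\Big\|\int T_i(D+x)\,\Delta(dx)\Big\|\le\mathbb E_{\omega\sim T'_{i-1}(D)}|\langle\Delta,H(\omega,\cdot)\rangle|,\qquad\mathbb E_{\omega\sim T'_{i-1}(D)}|H(\omega,x)|^p\le\Lambda^p.$$

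*Proof.* Put $j=r-i+1$. Run $i$ rounds on $D$ with the maps $\mathcal M_j$, and let $H$ be the product of the functions $h_j$ of all measurements made. Let $\omega$ record everything except the answers of round $i$, and let $T'_{i-1}(D)$ be its law. Then $H$ depends only on $\omega$ and $x$. By (P1), $\omega$ can be generated from $T_{i-1}(D)$ by drawing the seeds of round $i$ without the data.

Given the earlier rounds, the measurements of a round are independent and their costs are fixed. So $|H|^p$, divided by the product of the costs, has mean at most one. This proves the moment bound.

Apply (P2) to each measurement, from the last round to the first. For any function $\phi$ of the outcome of $T_i$ with $|\phi|\le1$, we get $\mathbb E_{T_i(D+x)}\phi=\mathbb E[H(\omega,x)\phi]$. The right side refers to the run above, with $\phi$ ignoring the last seed of each measurement. Integrating against $\Delta$ and taking the supremum over $\phi$ proves the first bound. ∎

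## 6 Hiding a Hyperplane

We construct random distributions $P_0,\dots,P_L$, each of which moves most of the mass of its predecessor to a nearby hyperplane. We then show that few rounds cannot detect the last move. Until Theorem 10, constants depend only on $d$ and $\alpha<1/2$, and $N$ is sufficiently large.

### 6.1 The Distributions

Put $B=C_0\log N$ for a large constant $C_0$, and $w_\ell=B^{-\ell}/(10d)$. Put $\gamma=(1+\sqrt d)/N$, and let $L$ be the largest integer with $w_L\ge24\gamma$. Then $1\le L\le\log N$ and $cN/B\le B^L\le N$.

Write points as $(u,y)$ with $u\in[0,1]^m$. Let $\theta_\ell=(a_\ell,b_\ell)$, for $1\le\ell\le L$, be independent and uniform in $[-1,1]^m\times[-1,1]$. Define
$$\lambda_0(u)=\tfrac12,\qquad\lambda_\ell(u)=\lambda_{\ell-1}(u)+w_\ell(\langle a_\ell,u\rangle+b_\ell).$$

Simply moving all the mass from $y=\lambda_{\ell-1}(u)$ to $y=\lambda_\ell(u)$ would change low moments, which can be measured without knowing either hyperplane. We leave a little mass behind to cancel this change.

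Each measure below is defined in $y$ for fixed $u$, and then integrated over uniform $u$. We write $[y]$ for a unit mass at $y$. Put
$$\beta=\frac{1/2-\alpha}{12},\qquad\zeta=\frac{\beta}{d(L+1)},\qquad M_\ell=(1-d\zeta)^\ell,$$
$$\rho_\ell=M_{\ell+1}[\lambda_\ell]+\zeta M_\ell\sum_{i=0}^m[\lambda_\ell+iw_\ell].$$
The mass of $\rho_\ell$ is $M_\ell$. For $\ell\ge1$, let $\rho'_\ell$ be the signed measure on the $d$ points $\lambda_{\ell-1}+iw_{\ell-1}$, $0\le i\le m$, that agrees with $\rho_\ell$ on all polynomials in $y$ of degree at most $m$. Define
$$\Delta_\ell=\rho_\ell-\rho'_\ell,\qquad P_\ell=\rho_0+\Delta_1+\dots+\Delta_\ell.$$

**Lemma 7.** *Each $P_\ell$ is a probability measure on the cube, determined by $\theta_1,\dots,\theta_\ell$. The hyperplane $y=\lambda_L(u)$ has $P_L$-measure at least $1-\beta$.*

*Proof.* We have $|\lambda_\ell-\lambda_{\ell-1}|\le dw_\ell$, so all atoms lie in $[0.4,0.7]$.

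Let $\mathcal L_i$ be the Lagrange polynomials for the nodes $0,\dots,m$. The weight of $\rho'_\ell$ at its $i$th point is
$$\int\mathcal L_i\Big(\frac{y-\lambda_{\ell-1}}{w_{\ell-1}}\Big)\,d\rho_\ell(y)=M_\ell\mathbf 1_{i=0}+O(1/B),$$
because the argument has absolute value at most $2d/B$ on the support of $\rho_\ell$. Every weight of $\rho_{\ell-1}-\rho'_\ell$ is therefore at least $\zeta M_{\ell-1}-O(1/B)$, which is nonnegative for large $C_0$. Hence
$$P_\ell=\rho_\ell+\sum_{j=1}^\ell(\rho_{j-1}-\rho'_j)\ge\rho_\ell.$$
Each $\Delta_j$ has mass zero, so $P_\ell$ has mass one. Finally, $M_{L+1}\ge1-\beta$. ∎

The next lemma says that a test function chosen from the coarse scales has little correlation with a move at a fine scale.

**Lemma 8.** *Let $1\le\ell\le L$ and $0\le j\le\ell$. There is a probability measure $\nu$ on the cube, determined by $\theta_1,\dots,\theta_j$, such that for every bounded $h$,*
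$$\mathbb E\big[\langle\Delta_\ell,h\rangle^2\mid\theta_1,\dots,\theta_j\big]\le CB^{-m(\ell-j-2)}\langle\nu,h^2\rangle.$$

*Proof.* If $j\ge\ell-2$, take $\nu$ to be the conditional mean of $(P_\ell+P_{\ell-1})/2$ and apply the Cauchy–Schwarz inequality.

Otherwise put $w=w_{j+1}$. Let $\nu$ be uniform on the slab $S=\{|y-\lambda_j(u)|\le3dw\}$, which lies in the cube and has volume $6dw$. The slab contains the support of $\Delta_\ell$, so we may set $h=0$ outside it.

Condition on every $\theta_i$ except $\theta_{j+1}$, and put $(a,b)=w\theta_{j+1}$. For each $u$, the measure $\Delta_\ell$ is the translate by $\langle a,u\rangle+b$ of a fixed signed measure $G_u$. This measure has norm at most $2$, is supported in an interval of length $O(w_{\ell-1})$, and annihilates polynomials of degree at most $m$. By Taylor's theorem, its Fourier transform satisfies
$$|\widehat G_u(t)|\le C\min\{1,(w_{\ell-1}|t|)^{m+1}\}\le C(w_{\ell-1}|t|)^{m/2}.$$

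Now $\langle\Delta_\ell,h\rangle=X(a,b)$, where
$$X(a,b)=\int\!\!\int h(u,\,y+\langle a,u\rangle+b)\,G_u(dy)\,du$$
is defined for all $(a,b)\in\mathbb R^d$. Its Fourier transform in $b$ is $\int e^{\mathrm it\langle a,u\rangle}\hat h(u,t)\widehat G_u(-t)\,du$, where $\hat h$ is the transform in $y$. Plancherel's identity, first in $b$ and then in $a$, gives
$$\int\!\!\int X^2\,da\,db=\frac1{2\pi}\int\Big(\frac{2\pi}{|t|}\Big)^m\int|\hat h(u,t)|^2|\widehat G_u(-t)|^2\,du\,dt\le Cw_{\ell-1}^m\int_Sh^2.$$
The density of $(a,b)$ is at most $(2w)^{-d}$. Hence $\mathbb EX^2\le C(w_{\ell-1}/w)^m\langle\nu,h^2\rangle$, which is the claim. ∎

### 6.2 Limiting the Progress of a Round

An *$\ell$-sample* is a product of at most $n$ factors, each equal to $P_\ell$ or $P_{\ell-1}$, in a pattern that does not depend on $\theta$. For such a distribution $\mathcal D$ on datasets, write $T_i(\mathcal D)=\mathbb E_{D\sim\mathcal D}T_i(D)$. Let
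$$s_i(\ell)=\max\ \mathbb E_\theta\|T_i(\mathcal D)-T_i(\mathcal D')\|,$$
where the maximum is over pairs of $\ell$-samples of equal size.

**Lemma 9.** *For a sufficiently large constant $C$, put $\Gamma=Cn\Lambda(L+1)B^mN^{m/(2p)}$. Then $s_i(\ell)\le\Gamma^iB^{-m\ell/2}$ for all $0\le i\le r$ and $1\le\ell\le L$.*

*Proof.* We use induction on $i$, starting from $s_0(\ell)=0$. Pass from one $\ell$-sample to the other by changing one factor at a time. Each change is by $\pm\Delta_\ell$, so Lemma 6 gives
$$s_i(\ell)\le n\max_{\mathcal D}\ \mathbb E_\theta\int|\langle\Delta_\ell,H(\omega,\cdot)\rangle|\,d\mu(\omega),\qquad\mu=T'_{i-1}(\mathcal D).\tag{9}$$
Here $\mathcal D$ ranges over $\ell$-samples of any size $n'<n$.

The measure $\mu$ depends on the fine scales, so Lemma 8 does not yet apply. Put $\mu_j=T'_{i-1}(P_j^{\,n'})$ for $j<\ell$, and $\mu_\ell=\mu$. Let $\sigma_0=\mu_0$, and let $\sigma_j=|\mu_j-\mu_{j-1}|$ for $j\ge 1$. Then
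$$\mu\le\sigma_0+\dots+\sigma_\ell.$$
Each $\sigma_j$ has three properties.

- It is determined by $\theta_1,\dots,\theta_j$.
- $\mathbb E_\theta\|\sigma_j\|\le\Gamma^{i-1}B^{-mj/2}$. For $j\ge1$ this follows from the induction hypothesis, since post-processing cannot increase total variation. For $j=0$ it follows from $\Gamma\ge1$.
- $\int|H(\omega,x)|^p\,d\sigma_j\le2\Lambda^p$ for every $x$ and $\theta$. This follows from Lemma 6, using $\sigma_j\le\mu_j+\mu_{j-1}$ when $j\ge 1$.

By the first property, we may average over $\theta_{j+1},\dots,\theta_\ell$ with $\omega$ held fixed. Lemma 8, Jensen's inequality and Hölder's inequality then give
$$\begin{aligned}
\mathbb E_\theta\int|\langle\Delta_\ell,H\rangle|\,d\sigma_j
&\le C'B^{-m(\ell-j-2)/2}\ \mathbb E_\theta\int\langle\nu,|H|^p\rangle^{1/p}\,d\sigma_j\\
&\le C'B^{-m(\ell-j-2)/2}\,\big(\mathbb E_\theta\|\sigma_j\|\big)^{1-1/p}\,(2\Lambda^p)^{1/p}\\
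&\le2C'\Lambda B^mN^{m/(2p)}\,\Gamma^{i-1}B^{-m\ell/2}.
\end{aligned}$$
The last line uses $B^j\le N$. Summing over $j$ and substituting in (9) completes the induction. ∎

**Theorem 10.** *Fix $d\ge2$, $r\ge1$, $J\ge0$, $0<\alpha<1/2$ and $\eta>0$. For all sufficiently large $N$ and all $0<\varepsilon\le1$, an $(r,\varepsilon,J)$-scheme that is accurate for $n$ must have*
$$n\ge N^{\frac{d-1}{2r}-\eta}/(2\varepsilon).$$
*This holds even if accuracy is required only for halfspaces and for datasets on the grid $X_N$.*

*Proof.* We may assume $\eta<m/(2r)$. We first prove a bound without the factor $1/\varepsilon$.

A summary of the rounded data with tolerance $1/N$ is a summary of the unrounded data with tolerance $\gamma$. Let $Q_z=\{y\le\lambda_L(u)+z\}$. Consider the event
$$\mathcal E:\quad\hat D(Q_z)>n/2\ \text{ for all }z\ge2\gamma,\qquad\hat D(Q_z)<n/2\ \text{ for all }z\le-2\gamma.$$

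Suppose that $D\sim P_L^n$. By Lemma 7 and Markov's inequality, with probability at least $11/12$ more than $(1/2+\alpha)n$ points lie on $y=\lambda_L(u)$. The gradient of $\lambda_L$ has norm at most one, so a vertical shift of $2\gamma$ moves this hyperplane by more than $\gamma$. Accuracy now gives $\Pr[\mathcal E]\ge2/3-1/12=7/12$.

Suppose instead that $D\sim P_{L-1}^n$. Then $b_L$ is independent of $\hat D$ and the other parameters. With those fixed, two values of $w_Lb_L$ that satisfy $\mathcal E$ differ by at most $4\gamma$, since otherwise one halfspace would have an answer both above and below $n/2$. Thus $\Pr[\mathcal E]\le2\gamma/w_L\le1/12$.

The two probabilities differ by at least $1/2$, so $s_r(L)\ge1$. Lemma 9 gives $\Gamma^r\ge B^{mL/2}\ge(cN/B)^{m/2}$. Rearranging,
$$n\ge\frac{c\,N^{m/(2r)-m/(2p)}}{\Lambda\log^{2d}N},\qquad c=c(d,\alpha)>0.\tag{10}$$
Take $p=m/\eta$ and use (8). Apply (10) with $\alpha'=(\alpha+1/2)/2$ in place of $\alpha$. For large $N$, no $(r,1,J)$-scheme is accurate with parameter $\alpha'$ for any size up to $n_0=N^{m/(2r)-\eta}$.

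Finally, suppose that an $(r,\varepsilon,J)$-scheme is accurate with parameter $\alpha$ for some $n\le n_0/(2\varepsilon)$. We have just seen that $n>n_0$. So $g=\lceil n/n_0\rceil$ satisfies $g\le2n/n_0\le1/\varepsilon$. Given a dataset of size at most $n'=\lfloor n/g\rfloor\le n_0$, run the scheme on $g$ copies of it and divide the summary by $g$. This is an $(r,1,J)$-scheme. Its error is at most $\alpha(n'+1)\le\alpha'n'$, because $n'\ge n_0/2-1$ is large. This is a contradiction. ∎

Theorems 3 and 10 together determine the exponent $(d-1)/(2r)$.

## 7 Further Consequences

**Exact counts.** For data on a grid we can drop the boundary tolerance and require $|\hat D(Q)-D(Q)|\le\alpha n$ for every query $Q$.

**Corollary 11.** *Fix $d\ge2$, $r$, $J$, $k$ and $0<\alpha<1/2$, and let $\varepsilon\le1$. For data on $X_N$, the smallest $n$ at which an $(r,\varepsilon,J)$-scheme meets this requirement, with probability $2/3$, is at least $N^{(d-1)/(2r)-o(1)}/\varepsilon$, both for $k$-polytopes and for Euclidean balls of arbitrary center and radius. It is at most $N^{d(d-1)/(2r)+o(1)}/\varepsilon$ for $k$-polytopes, and at most $N^{d(d+1)/r+o(1)}/\varepsilon$ for balls.*

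*Proof.* On a finite set, every halfspace agrees with some ball. So Theorem 10 gives both lower bounds.

For the upper bounds, suppose that a halfspace cuts out a nonempty proper subset of $\{0,\dots,T\}^d$. Consider the system that requires $\langle a,x\rangle-b\le-1$ on the subset and $\langle a,x\rangle-b\ge1$ on its complement. It has a vertex solution, for which Cramer's rule gives $\|a\|=O(T^{d-1})$. After scaling to the unit cube, all grid points are at distance $\Omega(T^{-d})$ from this hyperplane. A summary with a smaller tolerance of this order therefore suffices.

For polytopes, take $T=N$, replace each constraint in this way, and apply Theorem 3. For balls, first lift integer points by $x\mapsto(x,\|x\|^2)$. Balls become halfspaces in dimension $d+1$, with $T=dN^2$. ∎

**Many rounds.** For Gaussian sums, the constants in Lemma 4 allow $r$ to grow with $N$.

**Theorem 12.** *Fix $d\ge2$, $k$, $0<\alpha<1/2$ and a sufficiently large constant $b$. Let $\varepsilon\le1/\log N$ and $n=\lceil(\log N)^b/\varepsilon\rceil$. Among schemes using only Gaussian sums, the least number of rounds needed to be accurate for $n$ is $\Theta(\log N/\log\log N)$.*

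*Proof.* Put $R=\log N$. With budget $1/R$, $r\le R$ and $p=R$, Lemma 4 allows $\Lambda=e$. Then (10) excludes all sizes up to $n_0=cN^{m/(2r)}/R^{2d}$. If $r\le c'\log N/\log\log N$ for small enough $c'$, then $n_0\ge4R^{b+1}$. The copying argument in Theorem 10 now excludes all sizes up to $n_0/(2R\varepsilon)\ge n$ at budget $\varepsilon$. This proves the lower bound.

For the upper bound we use Matoušek's partition theorem [16]. It implies that a set $U\subset\mathbb R^d$ of more than $2K$ points can be divided into at most $K$ classes, each of size $O(|U|/K)$, so that every halfspace cuts $O(K^{1-1/d})$ classes. A set *cuts* a class if it contains some but not all of its points.

Round the data to $X_N$. Start with $U=X_N$ and $K=\lceil(CR^2)^d\rceil$. In each round, partition $U$ and count the data in each class with noise of standard deviation $R/\varepsilon$. If $|U|\le2K$, use singleton classes and stop. For large $b$, with probability at least $2/3$, every noise term in the first $R$ rounds has absolute value at most $\alpha n/(20KR)$. We assume this event, and in any case halt after the number of rounds found below.

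While some $k$-polytope cuts unmarked classes with total noisy count above $\alpha n/(4R)$, mark those classes. Each step marks at least $\alpha n/(5R)$ data points, so there are $O(R)$ steps. The marked classes contain $O(RK^{-1/d}|U|)\le|U|/R$ grid points. Their union is the next set $U$. The process thus ends after $O(\log N/\log\log N)\le R$ rounds, within budget.

Answer $Q$ by adding, over all rounds, the noisy counts of the unmarked classes contained in $Q$. In each round, the unmarked classes cut by $Q$ and the noise together contribute error less than $\alpha n/R$. ∎

## 8 Concluding Remarks

For decompositions built from noisy sums and a bounded number of private splits per location, the benefit of data dependence has a simple form. Any fixed number $r$ of rounds replaces the quadtree's factor $N^{(d-1)/2}$ by its $r$th root, up to $N^{o(1)}$. No choice of cells, orderings, budgets or post-processing within the model does better.

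Several questions remain. We have fixed the relative error $\alpha$, and have not determined the tradeoff when it decreases polynomially in $N$. For exact counts, the exponents in Corollary 11 differ by a factor that depends on $d$. Our lower bound for a growing number of rounds covers only Gaussian sums with small $\varepsilon$. Finally, Section 5 uses no geometry, so it may help to analyze other private algorithms that repeatedly measure one dataset.
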